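# Four Shift Inequalities Have No Width-Independent Invertibility Condition over Fixed Numerals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertibility condition is a quantifier-free formula that states when a bit-vector literal can be solved for a variable. Seven of the 162 conditions of Niemetz, Preiner, Reynolds, Barrett and Tinelli are disjunctions over all shift amounts, and so grow linearly with the bit-width $n$. We determine which of the seven can be replaced by a width-independent condition: a single formula, with numerals that do not depend on $n$, that is correct for every $n$. The three equalities can. The four inequalities, among them $s \ll x >_u t$, cannot, even with multiplication, division, bitwise operators, variable shifts and intermediate terms of any width linear in $n$. The proof studies formulas on periodic bit-vectors in the real and the 2-adic metric at once. If the formula may depend on $n$, we show that size $O(\log n)$ suffices for the four inequalities. Size $\Omega(\log n)$ is necessary for formulas with terms of linear width and arbitrary constants but without multiplication, division and remainder.

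## 1 Introduction

Solvers for Satisfiability Modulo Theories (SMT) commonly handle quantified bit-vector formulas by instantiation. Niemetz et al. [9] obtain symbolic instances from a catalogue of invertibility conditions for literals with one operator. For example, the entry for $x \cdot s \approx t$ is $(-s \mid s) \mathbin{\&} t \approx t$. This formula reads the same at every bit-width. Conditions of this kind can be synthesized at a small width, built into a solver once, and proved for all widths by one argument.

Seven entries of the catalogue lack this property. At width $n$ they have the form $\bigvee_{i=0}^{n} \ell[i]$, which tries every shift amount. Three belong to the equalities $s \ll x \approx t$, $s \gg x \approx t$ and $s \gg_a x \approx t$. The other four belong to the *shift inequalities*

$$s \ll x >_u t, \qquad s \ll x \ge_u t, \qquad s \ll x >_s t, \qquad s \ll x \ge_s t. \tag{1}$$

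We ask whether a better synthesis tool or a richer grammar could remove these disjunctions. Division can sometimes replace the search: two divisions and a few other operators decide whether $t$ is a right shift of $s$. An impossibility proof must therefore cope with division, multiplication and bitwise operators together.

Our *contributions* are the following.

- We give width-independent conditions for the three shift equalities.
- We prove a general restriction on what width-independent formulas can express. It covers all the bit-vector operators of [9], including concatenation and extraction.
- We deduce that no shift inequality has a width-independent condition. Every candidate is wrong at all multiples of some width.
- We give width-dependent conditions of size $O(\log n)$ for the shift inequalities. We also prove a lower bound of $\Omega(\log n)$ for conditions with terms of linear width and arbitrary constants but no multiplicative operators.

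Throughout, *width-independent* includes the requirement that numerals are fixed, as they are in the synthesis grammars of [9]. Comparing with the width and shifting by it are expressible, but the number $n$ is not a primitive operand.

*Related work.* The conditions of [9] were first checked for bounded widths. Many were later proved for all widths with SMT solvers [10] or in Coq [5]. That work verifies given conditions and does not bound their size. Its parametric formulas [10] may contain numerals that depend on the width, so they are more general than ours in this respect.

The closest negative result we know is due to Ajtai [1]. For widths that are powers of two, he shows that some existential formula over the usual machine operations needs quantifier-free equivalents of depth $\Omega(\sqrt{\log\log n})$ infinitely often. His bound is quantitative and allows the constant $n$, but it does not apply to a given literal. Ours concerns a literal with a single operator, whose solvability is decided by polynomial-size circuits of constant depth.

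Lower bounds for explicit functions are known for multiplication and division without bitwise operators [8, 11], for multiplication and bitwise operators without division [4], and for word operations without multiplication [3]. From [8, 11] we take the idea of choosing inputs on which all intermediate values are polynomials in a large parameter. The description of periodic bit sequences by 2-adic rationals is classical [12]. What we add is the joint use of real and 2-adic continuity, which lets one argument cover all the operators. The literals (1) also arise in packed string matching, where Ben-Kiki et al. [2] postulate an instruction for the maximal suffix of a word.

## 2 Preliminaries

We use the bit-vector signature of [9]. It has the operators ${\sim}$, $-$, $+$, $\cdot$, $\div$, $\bmod$, $\&$, $\mid$, $\ll$, $\gg$, $\gg_a$, concatenation $\circ$ and extraction. We also allow if-then-else. The relations are $\approx$, $\not\approx$ and the eight unsigned and signed inequalities. As in SMT-LIB, $u \div 0 = {\sim}0$ and $u \bmod 0 = u$, and a logical shift by at least the width gives $0$. The *size* of a formula is its number of distinct subterms.

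**Definition 1 (Invertibility Condition [9]).** An *invertibility condition* for a literal $\ell[x]$ is a quantifier-free formula without $x$ that is equivalent to $\exists x.\,\ell[x]$.

**Definition 2 (Width Independence).** Let $n$ be a symbolic width. A quantifier-free formula or term $\varphi$ is *width-independent* if:

1. its variables have width $n$;
2. all its widths and extraction indices have the form $\lambda n + \mu$ for fixed integers $\lambda, \mu$;
3. its constants are fixed natural numbers, reduced to the width of their sort.

We write $\varphi_n$ for its instance at width $n$, and require it to be well-sorted for all large $n$. It is an invertibility condition for $\ell$ if $\varphi_n$ is one for every $n$.

The constants $\max_s = {\sim}0 \gg 1$ and $\min_s = {\sim}\max_s$ are width-independent, as are masks such as ${\sim}0 \div 3$. The test $s <_u n$ used in [9] can be written $({\sim}0 \gg s) \not\approx 0$. Concatenation provides products and quotients of any fixed multiple of the precision.

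For rationals $q, q'$ and $c \ge 0$, we write $q \equiv q' \pmod{2^c}$ if $(q-q')/2^c$ has an odd denominator. This says that their *2-adic distance* is at most $2^{-c}$. The *dyadic part* $d(q)$ is the unique rational in $[0,1)$ such that its denominator is a power of two and $q - d(q)$ has an odd denominator. Rationals at 2-adic distance at most $1$ have the same dyadic part.

## 3 Width-Independent Conditions for Basic Literals

A *basic literal* has the form $x \diamond s \bowtie t$ or $s \diamond x \bowtie t$. Here $\diamond$ is one of $+, \cdot, \div, \bmod, \&, \mid, \ll, \gg, \gg_a$, and $\bowtie$ is one of the ten relations.

**Theorem 3.** *A basic literal has a width-independent invertibility condition if and only if it is not one of the four literals in (1).*

This section proves the positive half. The negative half is Theorem 10. We begin with the three new conditions.

**Lemma 4.** *The following are invertibility conditions at every width, where $a = s \div (t+1)$ and $b = s \div t$.*

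| Literal | Condition |
|---|---|
| $s \ll x \approx t$ | $t \approx 0 \;\vee\; s \cdot ((t \mathbin{\&} -t) \div (s \mathbin{\&} -s)) \approx t$ |
| $s \gg x \approx t$ | $\chi[s,t] \;:=\; t \approx 0 \;\vee\; s \approx t \;\vee\; a <_u ({\sim}a \mathbin{\&} b)$ |
| $s \gg_a x \approx t$ | $(s \ge_s 0 \wedge \chi[s,t]) \;\vee\; (s <_s 0 \wedge \chi[{\sim}s,{\sim}t])$ |

*Proof.* If $t = 0$, then $x = {\sim}0$ solves the first two literals, so let $t \ne 0$.

For $s = 0$, the first literal is unsolvable and its condition is false. Otherwise let $i$ and $j$ be the numbers of trailing zeros of $s$ and $t$. The only possible solution is $x = j-i$. The quotient in the condition is $2^{j-i}$ if $j \ge i$, and $0$ otherwise, as required.

For the second literal, $t = {\sim}0$ gives $a = {\sim}0$, so the condition correctly reduces to $s \approx t$. Otherwise, the positive integers $q$ with $\lfloor s/q \rfloor = t$ are those with $a < q \le b$. This interval contains a power of two exactly when $b$ has more binary digits than $a$. Since $a \le b$, this is equivalent to $a <_u ({\sim}a \mathbin{\&} b)$.

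The third row follows because $s \gg_a x$ equals $s \gg x$ for $s \ge_s 0$, and equals ${\sim}({\sim}s \gg x)$ otherwise. ∎

Conditions of fixed size for the other positive cases appear in [9]. Since they were checked there only for bounded widths, we include a short existence argument for all widths.

*Proof of the positive half of Theorem 3.* Consider the range of the left-hand side as $x$ varies. It suffices to have a width-independent membership test for this range, and finitely many width-independent terms that include its unsigned and signed extremes. Equality is then the membership test. Every other literal is solvable exactly when one of these terms lies in the range and stands in the required relation to $t$. Let $C = \{0, {\sim}0, \min_s, \max_s\}$.

- The ranges of $x+s$, $x \cdot s$, $x \mathbin{\&} s$, $x \ll s$ and $x \gg s$ consist of all words $y \mathbin{\&} m$, where $m$ is ${\sim}0$, $-s \mid s$, $s$, ${\sim}0 \ll s$ and ${\sim}0 \gg s$, respectively. The range of $x \mid s$ consists of all words $y \mid s$. Membership of $t$ is tested with $y = t$, and the extremes occur at $y \in C$.
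- The ranges of $x \bmod s$ and $x \div s$ are the unsigned intervals $[0, s-1]$ and $[0 \div s, {\sim}0 \div s]$. The range of $x \gg_a s$ is the signed interval $[\min_s \gg_a s, \max_s \gg_a s]$. The range of $s \bmod x$ consists of $s$ and, if $s \ne 0$, the interval $[0, (s-1) \gg 1]$. The extremes are among $s$, the endpoints and $C$.
- For $s \div x$, $s \gg x$ and $s \gg_a x$, the extremes occur at $x \in \{0,1,2,{\sim}0\}$. Lemma 4 tests membership for the shifts. The test for division is $s \div (s \div t) \approx t$, because $s \div x$ is non-increasing and $s \div t$ is the largest $x$ with $s \div x \ge_u t$.
- For $s \ll x$, the inequalities outside (1) need only the minima, which are among $0$ and $\min_s$. Lemma 4 tests membership, and the condition for $\not\approx$ is $s \not\approx 0 \vee t \not\approx 0$. ∎

## 4 Width-Independent Formulas on Periodic Bit-Vectors

This section proves the general restriction on which our main result rests.

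Let $\Omega$ be the set of rationals in $[0,1]$ with odd denominator. Each $\rho \in \Omega$ has a unique binary expansion $0.\rho_1\rho_2\ldots$, and this expansion is purely periodic. In particular, $1 = 0.111\ldots$. We extend the digits periodically to all integer indices. For a bit string $y$ we write $\langle y \rangle = 0.yyy\ldots \in \Omega$.

If $n$ is a multiple of the period, then

$$\rho^{(n)} := \rho \cdot (2^n - 1)$$

is the $n$-bit word $\rho_1 \ldots \rho_n$. For tuples we use this notation coordinatewise. Since $\rho^{(n)} \equiv -\rho \pmod{2^n}$, the 2-adic expansion of $-\rho$ is $\sum_{i \ge 0} \rho_{-i} 2^i$.

The two metrics thus see opposite ends of the word. Convergence within $\Omega$ in the real metric means that each of the digits $\rho_1, \rho_2, \ldots$ converges. Convergence in the 2-adic metric means the same for $\rho_0, \rho_{-1}, \ldots$.

**Definition 5 (Box).** The *$c$-box* around $z \in \Omega^r$ consists of the points that agree with $z$, in every coordinate, on the digits with indices $-c+1, \ldots, c$. Let $Z \subseteq \Omega^r$, and let $U$ be a box that meets $Z$. Then $Z_U$ is the set of points of $U$ that are 2-adic limits of sequences in $Z \cap U$.

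Note that $Z \cap U \subseteq Z_U$, and that $U' \subseteq U$ implies $Z_{U'} \subseteq Z_U$. We say that a statement holds *eventually* if it holds for all positive multiples $n$ of some $N$. When the statement concerns a point $z$, the number $N$ may depend on $z$.

**Theorem 6.** *Let $\varphi$ be a width-independent formula with $r$ variables, and let $Z \subseteq \Omega^r$ be non-empty. There are a box $U$ that meets $Z$ and a truth value $v$ such that, for every $z \in Z_U$, the formula $\varphi_n[z^{(n)}]$ eventually has value $v$.*

Informally, on a suitable box the value of $\varphi$ is determined by strict inequalities and by equations. The former survive small real perturbations, and the latter survive 2-adic limits. We illustrate the theorem before proving it.

*Example 7.* No width-independent formula says that $t$ is the bit reversal of $s$. Write $y^R$ for the reversal of a string $y$, and let $Z$ consist of all pairs $(\langle y \rangle, \langle y^R \rangle)$. Suppose the box $U$ of Theorem 6 prescribes leading digits $w$ and trailing digits $w^-$ in the first coordinate.

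Let $y_0 = w0w^-$ and $y_1 = w1w^-$. The pairs given by $y = y_1^k y_0^k$ lie in $Z \cap U$. They converge 2-adically to $(\langle y_0 \rangle, \langle y_1^R \rangle) \in U$. The formula must eventually accept this pair too, although its words are not reversals of each other. △

### 4.1 Reducing to Integer Operations

Put $X = 2^n$. A width-independent formula can be evaluated by a fixed sequence of operations on unbounded integers. The sequence starts from the values of the variables, $X$ and fixed integers, and uses

$$a+b,\quad a-b,\quad ab,\quad [a<b],\quad \lfloor a/b \rfloor,\quad a \mathbin{\&} b,\quad \mathrm{pow}_w(a). \tag{2}$$

Here $[a<b]$ is $1$ or $0$. We set $\lfloor a/0 \rfloor = 0$, and $a \mathbin{\&} b = 0$ if an argument is negative. For a width $w = \lambda n + \mu$, the value $\mathrm{pow}_w(a)$ is $2^a$ if $0 \le a < w$, and $0$ otherwise.

Indeed, $2^w$ is obtained from $X$ by multiplications and at most one division. Reduction modulo $2^w$, remainder, concatenation and extraction are then arithmetic. We have ${\sim}a = 2^w - 1 - a$ and $a \mid b = a + b - (a \mathbin{\&} b)$. Logical shifts multiply or divide by $\mathrm{pow}_w$ of the shift amount. The remaining operators, the relations, the connectives and the convention for division by zero need only case distinctions, which $[a<b]$ and multiplication provide.

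### 4.2 Representing Values by Polynomials

Fix $Z$ and a box $U$ that meets it. To *shrink* $U$ is to replace it by a sub-box that still meets $Z$.

A function $f : Z_U \to \mathbb{Q}$ is *tame* if it is continuous when both sides carry the real metric, and also when both sides carry the 2-adic metric. Constants and coordinates are tame. So are sums and products of tame functions, and quotients by a tame function that has no zero. Shrinking preserves tameness.

**Lemma 8.** *Let $f$ be tame. After shrinking $U$, the sign of $f$ and the values $\lfloor f \rfloor$, $\lceil f \rceil$ and $d(f)$ are constant on $Z_U$. In particular, $f$ is then either a constant integer or nowhere an integer.*

*Proof.* If $f$ vanishes on $Z \cap U$, it vanishes on $Z_U$ by 2-adic continuity. Otherwise choose $z \in Z \cap U$ with $f(z) \ne 0$. By real continuity, shrinking to a small box around $z$ makes the sign constant.

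Real continuity also lets us shrink $U$ until $f$ is bounded. We then fix the sign of $f - j$ for each of the finitely many relevant integers $j$. This fixes $\lfloor f \rfloor$ and $\lceil f \rceil$.

Finally, by 2-adic continuity we can shrink $U$ until all values of $f$ are within 2-adic distance $1$ of each other. This fixes $d(f)$. ∎

An integer-valued quantity $a(z,n)$ is *represented* if there are tame functions $f_0, \ldots, f_D$ such that, for each $z \in Z_U$, eventually

$$a(z,n) = \sum_{j=0}^{D} f_j(z) X^j .$$

By Lemma 8 we may shrink $U$ so that all coefficients have constant sign. The polynomial is then zero throughout $Z_U$, or it has a fixed degree and a leading coefficient of fixed nonzero sign. This has two consequences.

- The eventual sign of $a$ does not depend on $z$.
- If $a$ is bounded, or its polynomial has degree zero, then $a$ is eventually the integer-valued tame function $f_0$. After further shrinking it is a constant.

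**Lemma 9.** *If $a$ and $b$ are represented, then after shrinking $U$ the result of each operation in (2) is represented.*

*Proof.* We shrink $U$ as needed, finitely many times in all.

The ring operations are immediate, and $[a<b]$ is determined by the eventual sign of $a-b$. If $a$ has positive degree, then $|a|$ grows exponentially in $n$, so $\mathrm{pow}_w(a)$ is eventually $0$. Otherwise $a$ is constant, and so eventually is $\mathrm{pow}_w(a)$.

*Division.* We may assume that the polynomial of $b$ is nonzero. Polynomial division gives $a = qb + e$ with $\deg e < \deg b$. It divides only by the leading coefficient of $b$, so the coefficients of $q = \sum_j q_j X^j$ and of $e$ are tame. Make each $d(q_j)$ constant, and define the tame function

$$\theta = q_0 + \sum_{j \ge 1} \bigl(q_j - d(q_j)\bigr).$$

Then

$$q - \theta = \sum_{j \ge 1} \Bigl( d(q_j)\, X^j + \bigl(q_j - d(q_j)\bigr)(X^j - 1) \Bigr).$$

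Every power of two eventually divides $X$, and every odd number eventually divides $X-1$. Hence $q - \theta$ is eventually an integer, and

$$\lfloor a/b \rfloor = q - \theta + \lfloor \theta + e/b \rfloor .$$

For each $z$, the ratio $e/b$ tends to $0$ as $n$ grows. Fixing the signs of the coefficients of $e$ makes its eventual sign independent of $z$. The last summand is eventually $\lceil \theta \rceil - 1$ if this sign is negative, and $\lfloor \theta \rfloor$ otherwise. Both can be made constant by Lemma 8.

*Bitwise conjunction.* We may assume $a, b \ge 0$. Both eventually have a bounded number of digits in base $X$, and these digits are represented by the division case. It therefore suffices to treat $0 \le a, b < X$.

In this case $a = \alpha X + \beta$ with $\alpha$ and $\beta$ tame. The number $d(\alpha)X + (\alpha - d(\alpha))(X-1)$ is eventually an integer. Subtracting it from $a$ shows that $\alpha - d(\alpha) + \beta$ is an integer. Thus $\beta$ has an odd denominator.

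We claim that there are a tame $\rho : Z_U \to \Omega$ and a constant $c$ such that the 2-adic expansions of $\beta$ and $-\rho$ agree from position $c$ on. If $\beta$ is a constant integer, take $\rho = 0$ for $\beta \ge 0$ and $\rho = 1$ for $\beta < 0$.

Otherwise, by Lemma 8, $\beta$ is nowhere an integer and $j = \lceil \beta \rceil$ is constant. Take $\rho = j - \beta$, and fix $z \in Z \cap U$. The expansion of $-\rho(z)$ has infinitely many zeros and infinitely many ones. So, for large $c$, the number $u$ formed by its lowest $c$ digits satisfies $0 \le u + j < 2^c$. By 2-adic continuity we can shrink $U$ around $z$ so that $-\rho$ has these same $c$ digits throughout $Z_U$. Adding $j$ to $-\rho$ then changes no higher digit, which proves the claim.

Make $d(\alpha)$ constant, and increase $c$ until $2^c d(\alpha)$ is an integer. Then $a \equiv \beta \pmod{2^{n-c}}$, while $\rho^{(n)} \equiv -\rho \pmod{2^n}$. Hence $a$ and $\rho^{(n)}$ eventually agree in bit positions $c, \ldots, n-c-1$. In the same way we obtain $\rho'$ for $b$, and we may use the same $c$.

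Let $\rho'' \in \Omega$ be the digitwise conjunction of $\rho$ and $\rho'$. It is tame, because convergence within $\Omega$ is digitwise in both metrics. The word $a \mathbin{\&} b$ eventually agrees with the represented quantity $\rho''(X-1)$ in positions $c, \ldots, n-c-1$.

The lowest $c$ bits and the highest $c$ bits of $a$ and $b$ form four bounded quantities. They are represented by the division case, so we can make them constant. The lowest and highest $c$ bits of $a \mathbin{\&} b$ are then constant too. Thus $a \mathbin{\&} b$ is obtained from $\rho''(X-1)$, $X$ and constants by ring operations and divisions, and so it is represented. ∎

*Proof of Theorem 6.* Start with any box that meets $Z$. The inputs $z_i(X-1)$, the number $X$ and all fixed integers are represented. Apply Lemma 9 to each operation in the evaluation of $\varphi$. The final value is represented and lies in $\{0,1\}$, so one more shrinking makes it constant. ∎

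## 5 Invertibility Conditions for Shift Inequalities

We first complete the proof of Theorem 3. We then turn to conditions that may depend on the width.

### 5.1 Ruling Out Width-Independent Conditions

Solvability of (1) compares the leading bits of $t$ with every part of $s$. A 2-adic limit loses the leading bits that the box does not prescribe. We use this to pass from unsolvable instances to a solvable one.

**Theorem 10.** *Let $\ell$ be one of the literals in (1), and let $\varphi[s,t]$ be width-independent. There is an $N$ such that, for every positive multiple $n$ of $N$, the formula $\varphi_n$ is not an invertibility condition for $\ell$.*

*Proof.* Introduce a variable $t'$. In the unsigned cases substitute

$$t = {\sim}({\sim}0 \gg 2) \mid (t' \gg 3),$$

which consists of $110$ followed by the leading bits of $t'$. In the signed cases substitute this term shifted right by one, so that $t$ begins with $0110$. The result is a width-independent formula $\psi[s,t']$.

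For $\sigma, \tau \in \Omega$ define

$$M(\sigma) = \max_i\; 0.\sigma_{i+1}\sigma_{i+2}\ldots, \qquad h(\tau) = 0.110\tau_1\tau_2\ldots,$$

where the maximum ranges over the finitely many rotations of $\sigma$. Let

$$Z = \{ (\sigma,\tau) : M(\sigma) < h(\tau) \text{ and } \tau \text{ has no two adjacent ones} \}.$$

This set contains $(0,0)$. Let $U$ be the box that Theorem 6 gives for $\psi$ and $Z$, and pick $(\sigma,\tau) \in Z \cap U$. For a number $c$, put

$$u = \sigma_1 \ldots \sigma_c, \quad u^- = \sigma_{-c+1} \ldots \sigma_0, \quad w = \tau_1 \ldots \tau_c, \quad w^- = \tau_{-c+1} \ldots \tau_0,$$

and let $g$ be the finite binary fraction $0.110w$. Choose $c$ so large that $M(\sigma) < g$ and the $c$-box around $(\sigma,\tau)$ lies in $U$.

*An unsolvable instance.* Let $s = \sigma^{(n)}$ and $t' = \tau^{(n)}$. Every left shift of $s$ is at most $M(\sigma)2^n$, and every left shift with sign bit $0$ is at most $M(\sigma)2^{n-1}$. Eventually $t \ge g2^n$ in the unsigned cases. In the signed cases, $t$ is eventually positive and at least $g2^{n-1}$. So $\ell$ is eventually unsolvable at $(\sigma,\tau)$.

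*A solvable instance.* Let $L = c+6$ and $y = w\,0000\,w^-$, and define

$$\sigma^* = \langle u\; 0^L\; 110\,w\,001\; 0^L\; u^- \rangle, \qquad \tau^* = \langle y \rangle .$$

The point $(\sigma^*,\tau^*)$ lies in $U$. At this point $s$ eventually contains the string $0110w001$, while $t$ begins with $110w000$ or, in the signed cases, with $0110w000$. So $\ell$ is eventually solvable at $(\sigma^*,\tau^*)$.

*The solvable instance lies in $Z_U$.* For $k \ge 1$ define

$$\tau^{[k]} = \langle w\,010\,y^k \rangle .$$

The points $(\sigma^*, \tau^{[k]})$ lie in $U$ and converge 2-adically to $(\sigma^*,\tau^*)$. We show that they lie in $Z$. The string $w^-w$ occurs in $\tau$, so $\tau^{[k]}$ has no two adjacent ones. With $\delta = 2^{-c-6}$, we have $h(\tau^{[k]}) \ge 0.110w01 = g + 2\delta$.

The rotations of $\sigma^*$ are of three kinds.

- A rotation that starts inside the block $u^-u$ begins with a factor of $\sigma$ followed by $0^L$. It is at most $M(\sigma) + 2^{-L} < g + \delta$.
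- The rotation that starts at the displayed $110$ begins with $110w0010$. It is less than $g + 2\delta$.
- Every other rotation begins with $0$ or $10$. It is at most $3/4 \le g$.

Thus $M(\sigma^*) < g + 2\delta \le h(\tau^{[k]})$, as required.

Both $(\sigma,\tau)$ and $(\sigma^*,\tau^*)$ lie in $Z_U$, so $\psi$ eventually has the same truth value at both. Therefore $\varphi_n$ is eventually wrong at one of them. ∎

**Corollary 11.** *No finite set of width-independent terms in $s$ and $t$ contains a solution of a literal in (1) whenever one exists. No width-independent term computes the largest left shift of $s$, or a shift amount that attains it.*

*Proof.* A finite set of terms $r_i$ would give the condition $\bigvee_i \ell[r_i]$. Comparing the largest left shift with $t$ would give a condition for $s \ll x >_u t$. ∎

In particular, the maximal-suffix instruction of [2] cannot be emulated by a fixed sequence of these operators without width-dependent constants.

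### 5.2 Constructing Conditions of Logarithmic Size

Although the disjunctions cannot be replaced by one formula, they can be made exponentially shorter. We combine two familiar devices: doubling with a sparse set of candidates, as in parallel string matching [7], and comparing many fields with one subtraction [6].

**Theorem 12.** *At width $n \ge 2$, each literal in (1) has an invertibility condition of size $O(\log n)$ whose terms have width at most $2n$.*

*Proof.* Consider first $s \ll x >_u t$. If the leading bit of $t$ is $0$, the condition is $s \not\approx 0$. Assume that this bit is $1$.

Number bit positions from the most significant end, starting at $0$. Let $S_i$ be the suffix of $s$ from position $i$, and let $T_0$ be $t$, both padded with infinitely many zeros. For $s \ne 0$ let $i^*$ be the position of the greatest suffix, which is unique. We use the following fact.

$(*)$ There is no $i < i^*$ such that $S_i$ and $S_{i^*}$ agree on their first $i^* - i$ bits.

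Otherwise $S_i = pS_{i^*}$ and $S_{i^*} = pS_{2i^*-i}$ for some string $p$. Then $S_{i^*} > S_i$ implies $S_{2i^*-i} > S_{i^*}$, a contradiction.

We work with the $2n$-bit words $S = s \circ 0$ and $T = t \circ 0$. There is one round for each $L = 1, 2, 4, \ldots$ below $n$, and a round may *succeed*. The ones of a word $A$ mark *candidate* positions below $n$. Until the first success we maintain three invariants:

1. The suffix at every candidate agrees with $T_0$ on its first $L$ bits.
2. Distinct candidates are more than $L$ apart.
3. If the literal is solvable, then $i^*$ is a candidate.

By $(*)$, these hold for $L = 1$ and $A = S \mathbin{\&} {\sim}(S \gg 1)$. A round computes

$$B = A \gg L, \qquad P = (S \ll (L-1)) \mathbin{\&} (A - B), \qquad Q = B \cdot ((T \ll L) \gg (2n-L)).$$

For a candidate $i$, consider the field of positions $i+1, \ldots, i+L$. In $P$ it holds bits $L, \ldots, 2L-1$ of $S_i$, and in $Q$ it holds the same bits of $T_0$. By invariant 2 these fields are disjoint and contain no candidate.

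The round succeeds if $((A \mid Q) - P) \mathbin{\&} A \not\approx A$. This says that some field of $P$ exceeds that of $Q$, so by invariant 1 the literal is solvable. We continue with

$$E = ((A \mid P) - Q) \mathbin{\&} A, \qquad G = E - (E \gg L), \qquad A' = E \mathbin{\&} {\sim}(G \mid (G \gg L)).$$

If the round did not succeed, $E$ marks the candidates that agree with $T_0$ on $2L$ bits. The word $A'$ omits those that have another such candidate at most $2L$ positions before them. By $(*)$ this does not remove $i^*$, so the invariants hold for $A'$ and $2L$.

Once $L \ge n$, the suffix at every remaining candidate equals $T_0$. By invariant 3, the literal is therefore solvable exactly when some round succeeds. Each round adds a constant number of subterms.

The other three literals reduce to this one. The literal $s \ll x >_s t$ is solvable if $t <_s 0$. Otherwise, let $s'$ be $s$ with its leading run of ones cleared. It equals $s \mathbin{\&} m$, where $m$ is the bitwise disjunction of all right shifts of ${\sim}s$, and doubling computes $m$ in size $O(\log n)$. A solution now corresponds to a suffix of $s$ that follows a zero and exceeds $t \ll 1$. By $(*)$ applied to $s'$, such a suffix exists exactly when $s' \ll x >_u t \ll 1$ is solvable.

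Finally, a weak inequality is solvable if $t$ is the least value of its order. Otherwise it is the strict inequality with $t-1$. ∎

### 5.3 Allowing Arbitrary Constants

Theorem 10 leaves open whether masks tailored to the width could help. Without multiplicative operators they cannot give constant size. The proof uses the limited reach of a few shifts, as does the lower bound for reversal in [3].

**Theorem 13.** *Suppose that invertibility conditions for a literal in (1) contain no $\cdot$, $\div$ or $\bmod$, and that their terms have width $O(n)$. Then they have size $\Omega(\log n)$, even if arbitrary constants are allowed.*

*Proof.* At the cost of a constant factor in size, we may assume that all terms have one width $W = O(n)$, with $s$ and $t$ zero-extended. We may also assume that the only operators are ${\sim}$, $\&$, $+$, $\ll$, $\gg$ and a test for zero returning $0$ or ${\sim}0$, and that the last test gives the truth value. Let $K$ be the number of operators. Assume that $n$ is large and $K \le \log_2 n$.

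Let $r = \lfloor n^{1/9} \rfloor$ and $b = \lfloor n^{2/3}/4 \rfloor$. Cut all words into $O(n^{1/3})$ blocks of $b$ bits, where the two outermost blocks may be shorter. Let block $0$ hold the leading $b$ of the $n$ input bits, with indices increasing towards the low end. Put $p_i = i + 2ri^2$ for $0 \le i \le r$. These blocks lie within the input bits. The differences $p_i - p_k$ with $i \ne k$ are pairwise distinct: the sign and the residue modulo $2r$ determine $i-k$, and the value then determines $i+k$.

For $w \in \{00,01\}^{\lfloor b/2 \rfloor - 3}$, define an input $I_w$ as follows. In $s$, each of the blocks $p_1, \ldots, p_r$ begins with $0110w$. In $t$, block $0$ begins with $110w01$, or with $0110w01$ in the signed cases. All other bits are zero. The literal is unsolvable at $I_w$. It becomes solvable if one copy of $w$ in $s$ is replaced by a greater string $w'$.

The *trace* of an input records:

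- for each addition, the carries into all blocks;
- for each test, that its argument is zero, or the position of a one in it;
- for each shift, the amount if it is below $2^{\lceil \log_2 W \rceil}$, and otherwise the position of a one witnessing that it is not.

There are $2^{O(Kn^{1/3})}$ traces, so two inputs $I_w$ and $I_{w'}$ with $w < w'$ share a trace.

Fix this trace, and evaluate an arbitrary input using the recorded carries, test results and shift amounts. Block $j$ of every term then depends only on the input blocks in $j + \Delta$, for one set $\Delta$ of at most $3^K$ integers. Indeed, we start from $\Delta = \{0\}$, and each shift replaces $\Delta$ by $\Delta \cup (\Delta + q) \cup (\Delta + q + 1)$ for some $q$.

If all recorded facts hold in this evaluation, then by induction it is the true evaluation, and the formula is false. That they hold is a conjunction of requirements, each of which involves only the input blocks in one set $j + \Delta$.

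Suppose $9^K < r$. Since the differences are distinct, some $i \ge 1$ has $p_i - p_k \notin \Delta - \Delta$ for all $k \ne i$. Take $I_w$ and replace its block $p_i$ by that of $I_{w'}$. On each set $j + \Delta$, this input agrees with $I_{w'}$ if the set contains $p_i$, and with $I_w$ otherwise. It therefore meets all the requirements, so the formula is false although the literal is solvable. Hence $9^K \ge r$, and $K = \Omega(\log n)$. ∎

## 6 Conclusion

Of the seven disjunctions in the catalogue of [9], exactly three can be replaced by a single formula with fixed numerals. For the other four, no grammar over the standard operators and fixed numerals contains a condition that is correct at all widths. Their linear size can nevertheless be reduced to logarithmic size. The obstruction, Theorem 6, applies to other predicates as well, as bit reversal shows.

Several questions remain open. We have not excluded a constant-size condition that combines multiplicative operators with width-dependent constants such as the numeral $n$. Nor have we excluded a fixed formula that is correct only at widths that are powers of two. Finally, Theorem 12 uses multiplication and Theorem 13 forbids it, so the optimal growth rate is not yet determined for either set of operators.
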